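# Counting the sections needed for phase retrieval on complex vector bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A moving Parseval frame does phase retrieval for a vector bundle if the magnitudes of the frame coefficients determine each vector in each fiber up to a unimodular scalar. We study the least number $N(n,d)$ of sections which suffices for all complex bundles of rank $n\ge2$ over manifolds of dimension at most $d$. Counting parameters gives $N(n,d)\le 4n-4+2\lfloor d/2\rfloor$, and for $d\ge4$ we determine exactly when this count is correct. Our main result is that if $d\ge4\log_2n$, then $N(n,d)$ differs by at most $7$ from $4n+2\lfloor d/2\rfloor-2\beta$, where $\beta$ is the least binary digit sum of an integer between $n-1$ and $n-1+\lfloor d/2\rfloor$. To obtain the frames, we show that in a range of dimensions, measurements which are allowed to depend on the signals being compared can be replaced by measurements which do not.**

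***Index Terms*—Moving Parseval frames, phase retrieval, complex vector bundles, Euler classes, Adams filtration.**

## I. Introduction

A family $(f_i)_{i=1}^m$ in a finite dimensional Hilbert space $H$ is a *frame* if it spans $H$, and is a **Parseval frame** if $\sum_i|\langle v,f_i\rangle|^2=\|v\|^2$ for all $v\in H$. It *does phase retrieval* if the numbers $|\langle v,f_i\rangle|$ determine every $v$ up to a unimodular scalar. The smallest such frame for $\mathbb R^n$ has $2n-1$ vectors [3].

The complex case, which is the one arising in diffraction imaging and quantum tomography, is more delicate. A generic frame of $4n-4$ vectors does phase retrieval for $\mathbb C^n$, and this is optimal when $n-1$ is a power of $2$ [8]. It was conjectured to be optimal for all $n$ [6], but the minimum for $\mathbb C^4$ is $11$ [17], [24].

Let $\alpha(j)$ be the number of ones in the binary expansion of $j$. Heinosaari, Mazzarella, and Wolf showed that at least $4n-2\alpha(n-1)-O(1)$ measurements are needed [16]; see also [25]. Using bilinear maps of Milgram [22], they also showed that $4n-\alpha(n-1)+O(1)$ suffice if measurement operators of arbitrary rank are allowed. We consider the corresponding problem for a continuously varying Hilbert space.

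**Definition 1.** *Let $\pi:E\to M$ be a complex vector bundle with a Hermitian inner product. Continuous sections $(f_i)_{i=1}^m$ form a **moving Parseval frame which does phase retrieval** if $(f_i(x))_{i=1}^m$ is a Parseval frame which does phase retrieval for $\pi^{-1}(x)$ for every $x\in M$. We let $N(n,d)$ be the least $m$ such that every complex rank $n$ bundle over a smooth manifold of dimension at most $d$ has such a frame.*

Moving Parseval frames have been studied in [4], [5], [13], [19]. Without the phase retrieval requirement, $n+\lfloor d/2\rfloor$ sections suffice [5]. Favazza, Frank, Freeman, Ghoreishi, King, and Randrianarivony [12] introduced phase retrieval for bundles. They asked how many sections it requires and worked out real examples over the Möbius strip and Klein bottle.

Throughout, $n\ge2$ and
$$e=\lfloor d/2\rfloor,\qquad \beta=\min\{\alpha(j):n-1\le j\le n-1+e\}.$$
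Note that $\beta\le\log_2n$.

**Theorem 1.** *For all $d\ge0$,*
$$N(n,d)\ge 4n+2e-2\beta-6.$$
*If $d\ge4\beta$, and in particular if $d\ge 4\log_2n$, then*
$$N(n,d)\le 4n+2e-2\beta+7.$$

Thus, once the base has logarithmic dimension, the correct coefficient of the digit sum is $2$. The lower bound holds for self-adjoint measurement operators of any rank, while the upper bound is achieved by frames. The digit term can be large: if $n=2^l-2^h+1$ with $h<l$ and $4l\le d<2^{h+1}$, then $\beta=l-h$. We do not obtain a matching upper bound for $d<4\beta$, a range which includes the case of a single Hilbert space.

Our second theorem decides the bundle version of the $4n-4$ conjecture for $d\ge4$.

**Theorem 2.** *For all $d\ge0$ we have $N(n,d)\le4n-4+2e$. Write $2n-3+e=2^l+r$ with $0\le r<2^l$. If $r\ge n-2$, then equality holds. If $r<n-2$ and $d\ge4$, then the inequality is strict.*

For each fixed rank, this gives the exact value of $N(n,d)$ for all $d$ outside a set of density zero. It also gives $N(n,2)=N(n,3)=4n-2$ when $n$ is a power of $2$. For $d=0$ it recovers the optimality result of [8].

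Section II reduces the existence of a frame on a given bundle to a problem about continuous maps, in a range of dimensions. Section III proves that a certain Euler class vanishes, and Section IV uses this to produce frames. Section V contains the lower bounds and the proof of Theorem 2.

## II. Separating maps and moving frames

Let $\mathcal Q(E)$ be the space of pairs $\pm Q$, where $Q$ is an operator of trace norm $1$ of the form $uu^*-vv^*$ on a fiber of $E$. Such a $Q$ has at most one positive and at most one negative eigenvalue. The fibers of $\mathcal Q(E)\to M$ are compact semialgebraic sets of dimension $4n-5$.

We call a vector $f$ *null* for $Q$ if $\langle Qf,f\rangle=0$. As $\langle Qf,f\rangle=|\langle u,f\rangle|^2-|\langle v,f\rangle|^2$, a family does phase retrieval if and only if there is no $Q$ for which all of its vectors are null.

Sections which do phase retrieval span every fiber. Applying $(\sum_if_if_i^*)^{-1/2}$ makes them Parseval and preserves phase retrieval. We may therefore ignore the Parseval condition when constructing frames.

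**Definition 2.** *A **separating map** of length $m$ for $E$ is a continuous map $\sigma=(\sigma_i)_{i=1}^m:\mathcal Q(E)\to E^{\oplus m}$ over $M$ such that, for every $Q$, some $\sigma_i(\pm Q)$ is not null for $Q$.*

A moving frame which does phase retrieval is a separating map which is constant on each fiber. To compare the two notions we use fiberwise stable homotopy theory [9].

For a bundle of spectra $\mathcal K$ over a CW pair $(M,M')$, let $H^0(M,M';\mathcal K)$ be the group of homotopy classes of sections trivialized over $M'$. It is zero if the fibers have no homotopy in the dimensions of the relative cells. Writing $\tau_{\le j}$ for Postnikov truncation, it follows that
$$\text{a class vanishes on the relative $j$-skeleton}\iff\text{it vanishes in }H^0(M,M';\tau_{\le j}\mathcal K).\tag{1}$$

Let $\mathcal J\to M$ be a fiber bundle with a section over $M'$, and let $S\mathcal J$ be its fiberwise unreduced suspension, based at one pole. The other pole is a section of $S\mathcal J$, and the given section of $\mathcal J$ joins the poles over $M'$. This defines a class
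$$\theta(\mathcal J)\in H^0(M,M';\Sigma^\infty S\mathcal J).$$
The next lemma is standard; see [18].

**Lemma 1.** *If the section extends over $M$, then $\theta(\mathcal J)=0$. The converse holds if the fibers are $(c-2)$-connected, $c\ge2$, and the relative cells have dimension at most $2c-3$.*

*Proof.* The class vanishes exactly when the induced section extends in the bundle of paths between the poles of $\Omega^\infty\Sigma^\infty S\mathcal J$. By the Freudenthal theorem, the map from $\mathcal J$ to this bundle is $(2c-3)$-connected on fibers. □

The following theorem is modeled on the passage from skew maps to linear maps of Haefliger and Hirsch [15]. Studying a complement by duality and a resolution of the discriminant is the method of Vassiliev [23].

**Theorem 3.** *Let $E$ be a complex rank $n$ bundle over a CW complex $M$.*

*(a) If $\dim M\le m-4n+4$, then $E$ has a moving Parseval frame of $m$ sections which does phase retrieval.*

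*(b) If $\dim M\le2(m-4n)+7$, then $E$ has such a frame if and only if it has a separating map of length $m$.*

*Proof.* Put $W=(\mathbb C^n)^m$ and $c=m-4n+5$. Let $\widetilde B\subset\mathcal Q(\mathbb C^n)\times W$ consist of the pairs $(\pm Q,F)$ such that every vector of $F$ is null for $Q$. Let $B\subset W$ be its projection.

Each null cone has real codimension at least $1$, so $B$ is a closed semialgebraic set of codimension at least $c$. Hence $U=W\setminus B$ is $(c-2)$-connected. The group $U(n)$ acts on all of these spaces, and we seek a section of the bundle $\mathcal J$ associated to $E$ with fiber $U$. This proves (a).

For (b), we first show that $\widetilde B\to B$ is injective away from a set of codimension $2c$ in $W$. If $Q'\ne\pm Q$, then their common null vectors have real codimension at least $2$. This is clear if either operator has rank one. Otherwise their quadratic forms have real rank $4$, so they are irreducible polynomials, and they are not proportional. Therefore the triples $(\pm Q,\pm Q',F)$ with $Q'\neq\pm Q$ and $F$ null for both form a set of dimension at most
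$$2(4n-5)+\dim W-2m=\dim W-2c.$$

Let $B_2$ be the closure of the set of points of $B$ having more than one preimage. Both $B_2$ and its preimage $\widetilde B_2$ have dimension at most $\dim W-2c$. The proper map $\widetilde B\to B$ is a homeomorphism over $B\setminus B_2$. Write $+$ for one-point compactification. By semialgebraic triangulation, the cofiber of $\widetilde B^+\to B^+$ is equivalent to that of $\widetilde B_2^+\to B_2^+$, which has dimension at most $\dim W-2c+1$. Thus the fiber of the map of function spectra
$$\operatorname{Map}(B^+,W^+)\to \operatorname{Map}(\widetilde B^+,W^+)\tag{2}$$
has no homotopy below degree $2c-1$. As $\dim M\le2c-3$, the associated map of bundles of spectra is injective on $H^0(M;-)$.

By Alexander duality, the pairing
$$(W,U)\times B^+\to(W^+,W^+\setminus\{0\}),\qquad(F,b)\mapsto b-F,$$
induces an equivalence $\Sigma^\infty SU\simeq\operatorname{Map}(B^+,W^+)$ which commutes with the action of $U(n)$. Taking $F=0$ shows that $\theta(\mathcal J)$ corresponds to the fiberwise inclusion $B^+\to W^+$. Its image under (2) is the fiberwise projection $(\pm Q,F)\mapsto F$.

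Now let $\sigma$ be a separating map. The homotopy
$$(\pm Q,F)\mapsto F-t\,\sigma(\pm Q),\qquad0\le t\le1,$$
is proper on each fiber, and at $t=1$ it misses $0$. Since $W^+\setminus\{0\}$ contracts equivariantly to $\infty$, the image of $\theta(\mathcal J)$ under (2) is zero. Hence $\theta(\mathcal J)=0$, and Lemma 1 gives a section of $\mathcal J$. The converse is immediate. □

## III. Euler classes and binary digits

Let $A(E)\subset\mathcal Q(E)$ be the subspace where $\operatorname{tr}Q=0$. It is the space of unordered pairs of orthogonal lines in the fibers. Let $\lambda$ be the real line bundle spanned by $Q$, and let $w=w_1(\lambda)$. In this section $A=A(\mathbb C^K)$ with $K\ge3$, which is a closed manifold of dimension $4K-6$.

A vector bundle $V$ over $A$ has a stable cohomotopy Euler class $\gamma(V)$, represented by the zero section of its fiberwise one-point compactification. We also regard $\gamma(V)$ as a map from the Thom spectrum $A^{-V}$ to the sphere spectrum $\mathbb S$. These classes are multiplicative under direct sum, and they vanish when $V$ has a nowhere zero section.

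**Theorem 4.** *Let $t\ge2$ and $k\ge1$ be integers. Suppose that $\alpha(j)\ge t+1$ for every integer $j\ge0$ with*
$$k/2-K-8t\le j\le K-1.$$
*Then $\gamma(k\lambda)$ vanishes on the $(k+2t-4)$-skeleton of $A$.*

Divisibility of binomial coefficients has long been used to remove obstructions on projective spaces, as in [10]. We will obtain a binomial expansion of the Euler class itself. The device, familiar from Teichmüller representatives, is that squaring improves a congruence modulo $2^p$ to a congruence modulo $2^{p+1}$. We first need groups which play the role of $\mathbb Z/2^p$.

Fix $t$, and let $C^\bullet$ be the cosimplicial $E_\infty$-ring spectrum $\tau_{\le3t}(H\mathbb F_2^{\wedge(\bullet+1)})$. For a finite spectrum $\mathcal X$, put
$$\Gamma^j(\mathcal X)=\operatorname{Tot}\tau_{\ge j}\operatorname{Map}(\mathcal X,C^\bullet),\qquad G_p(\mathcal X)=\pi_0\big(\Gamma^0(\mathcal X)/\Gamma^p(\mathcal X)\big).$$
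This is a truncated, mod $2$ version of the construction in [14]. There are natural maps $[\mathcal X,\mathbb S]\to G_{p+1}(\mathcal X)\to G_p(\mathcal X)$. We say that an element of $G_p$ has *filtration at least $j$* if it vanishes in $G_{\min(j,p)}$.

**Lemma 2.** *The groups $G_p$ have the following properties.*

*(a) $G_1(\mathcal X)$ consists of the classes in $H^0(\mathcal X;\mathbb F_2)$ killed by all Steenrod operations of degrees $1,\dots,3t$.*

*(b) There are natural associative and commutative external products, compatible with the maps above. Filtrations add under products, and $2$ has filtration at least $1$.*

*(c) For $p\ge1$, the obstruction $\partial a$ to lifting $a\in G_p$ to $G_{p+1}$ is natural and additive. It lies in an $\mathbb F_2$-vector space and satisfies $\partial(ab)=\partial a\cdot b+a\cdot\partial b$, where these products are also commutative.*

*(d) If $f:\mathcal X\to\mathbb S$ vanishes in $G_t(\mathcal X)$, then its restriction to the $(2t+1)$-skeleton has mod $2$ Adams filtration at least $t$.*

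*Proof.* The group $\pi_{p-i}(\Gamma^p/\Gamma^{p+1})$ is the $i$th cohomology of the cosimplicial $\mathbb F_2$-vector space $\pi_p\operatorname{Map}(\mathcal X,C^\bullet)$. Taking $p=i=0$ gives (a).

The Whitehead filtration and totalization are lax symmetric monoidal. We therefore have coherently associative and commutative pairings
$$\Gamma^i(\mathcal X)\wedge\Gamma^j(\mathcal X')\to\Gamma^{i+j}(\mathcal X\wedge\mathcal X'),$$
which give (b). In (c), $\partial$ is the connecting map to $\pi_{-1}(\Gamma^p/\Gamma^{p+1})$, and the formula is the Leibniz rule for a pairing of filtered spectra.

For (d), recall that the partial totalization $\operatorname{Tot}_{t-1}$ lowers connectivity by at most $t-1$. The image of $f$ comes from $\pi_0\Gamma^t$, so $\mathcal X\to\operatorname{Tot}_{t-1}C^\bullet$ is null. The fiber of
$$\operatorname{Tot}_{t-1}H\mathbb F_2^{\wedge(\bullet+1)}\to\operatorname{Tot}_{t-1}C^\bullet$$
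has no homotopy below degree $2t+2$. Hence, on the $(2t+1)$-skeleton, $f$ is already null in the spectrum on the left. That spectrum is the cofiber of $I^{\wedge t}\to\mathbb S$, where $I$ is the fiber of $\mathbb S\to H\mathbb F_2$ [21, Proposition 2.14]. □

Let $V$ be the complex plane bundle over $A$ whose fiber is the range of $Q$, and let $\zeta=\lambda\otimes\mathbb C$. The null lines $L\subset V$ form a circle bundle $\varphi:\widehat A\to A$, whose vertical tangent bundle is $\varphi^*\lambda$. The orthogonal complement $L'$ of $L$ in $V$ is also null. Exchanging $L$ and $L'$ is an involution of $\widehat A$ over $A$, and we denote its action on classes by $\rho\mapsto\bar\rho$.

Let $G_p(A)$ denote the direct sum of the groups $G_p(A^{-\xi})$ over all formal integer combinations $\xi$ of $\zeta$ and $V$. Define $G_p(\widehat A)$ in the same way using $\zeta,L,L'$. These are commutative graded rings, because the interchange of two copies of a complex bundle is homotopic to the identity; see [11] for coherence. We suppress $\varphi^*$ in products. By Lemma 2(c), squares and doubles of homogeneous elements lift from $G_p$ to $G_{p+1}$.

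The Becker–Gottlieb transfer [7] gives maps $\operatorname{Tr}:G_p(\widehat A)\to G_p(A)$ in the degrees pulled back from $A$. They satisfy
$$\operatorname{Tr}(a\rho)=a\operatorname{Tr}\rho,\qquad\operatorname{Tr}\bar\rho=\operatorname{Tr}\rho,\qquad\varphi^*\operatorname{Tr}\rho=\rho+\upsilon\bar\rho\tag{3}$$
for $a\in G_p(A)$, where $\upsilon$ is a stable cohomotopy class of $A$.

The first two identities are the projection formula and naturality. For the third, pull the circle bundle back to $\widehat A$ and cut it into the half circles centered at $L$ and $L'$. These meet in the double cover associated to $\lambda$. Additivity of the transfer [20, Chapter IV] gives $\rho+\bar\rho-\chi\bar\rho$, where $\chi$ is the transfer of $1$ for that double cover. We take $\upsilon=1-\chi$. From (3) we obtain
$$(\operatorname{Tr}\rho)^2=\operatorname{Tr}(\rho^2)+\upsilon\operatorname{Tr}(\rho\bar\rho).\tag{4}$$

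Let $q$ be the power of $2$ with $2t\le q<4t$, and put
$$X=\gamma(qL),\qquad Y=\gamma(qL'),\qquad Z=\gamma(q\zeta),\qquad\Pi=\gamma(qV).$$
Then $\bar X=Y$ and $\varphi^*\Pi=XY$.

**Lemma 3.** *For each $p\ge1$ there is an identity*
$$Z^{2^p}=\operatorname{Tr}\Big(\sum_{a+b=2^p}\kappa_aX^aY^b\Big)+\kappa\,\Pi^{2^{p-1}}\quad\text{in }G_p(A).\tag{5}$$
*Here $\kappa_a\in G_p(\widehat A)$ has filtration at least $\alpha(a)+\alpha(b)-1$, the element $\kappa\in G_p(A)$ has filtration at least $1$, and all of these coefficients are homogeneous and lift to $G_{p+1}$.*

*Proof.* In mod $2$ cohomology, $\operatorname{Tr}\rho=w\,\varphi_!\rho$, so $\operatorname{Tr}1=0$. Let $x=c_1(L)$. Over $A(\mathbb C^2)=\mathbb{RP}^2$, the class $\varphi_!x$ is dual to the set of $\pm Q$ for which a fixed line is null. This set is a projective line. Since $H^1(A;\mathbb F_2)=\{0,w\}$, we get $\varphi_!x=w$ and $\operatorname{Tr}x=w^2$. As $x\bar x$ is pulled back from $A$, repeated use of (4) gives $\operatorname{Tr}(x^{2q})=w^{4q}$.

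The Stiefel–Whitney classes of $q(\zeta-L)$ vanish in positive degrees below $2q$, and $2q>3t$. Its Thom class $\vartheta$ therefore lies in $G_1(\widehat A)$. We have shown that $Z^2=\operatorname{Tr}(\vartheta^2X^2)$ in $G_1(A)$. Since $\vartheta^2$ lifts, this proves the case $p=1$.

Assume (5), and lift its coefficients to $G_{p+1}$. The lifts satisfy the same filtration bounds, because those bounds are at most $p$. The identity now holds in $G_{p+1}$ up to an error $\varepsilon$ of filtration at least $p$, so $2\varepsilon=\varepsilon^2=0$. Write $\rho=\sum\kappa_aX^aY^b$ and $h=2^{p-1}$. Squaring gives the exact identity
$$Z^{2^{p+1}}=\operatorname{Tr}(\rho^2)+\upsilon\operatorname{Tr}(\rho\bar\rho)+\operatorname{Tr}(2\kappa X^hY^h\rho)+\kappa^2\Pi^{2^p}$$
in $G_{p+1}(A)$. By (3),
$$\operatorname{Tr}(\rho\bar\rho)=\sum_a\operatorname{Tr}(\kappa_a\bar\kappa_a)\,\Pi^{2^p}+\sum_{a<a'}\operatorname{Tr}\big(2\kappa_a\bar\kappa_{a'}X^{a+b'}Y^{b+a'}\big).$$

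We check the three kinds of terms which result.

- The coefficient of a square $\kappa_a^2X^{2a}Y^{2b}$ lifts. It has the required filtration because $\alpha(2a)=\alpha(a)$.
- The coefficient of a cross term is a double, so it lifts. If the two monomials being multiplied have exponents $(a,b)$ and $(a',b')$, its filtration is at least
$$1+(\alpha(a)+\alpha(b)-1)+(\alpha(a')+\alpha(b')-1)\ge\alpha(a+a')+\alpha(b+b')-1.$$
- The coefficient of $\Pi^{2^p}$ is $\kappa^2+\upsilon\sum_a\operatorname{Tr}(\kappa_a\bar\kappa_a)$. In cohomology, $\kappa_a\bar\kappa_a$ is zero or a Thom class pulled back from $A$. Its transfer thus has filtration at least $1$. This transfer also lifts, because
$$\partial\operatorname{Tr}(\kappa_a\bar\kappa_a)=\operatorname{Tr}(\partial\kappa_a\cdot\bar\kappa_a)+\operatorname{Tr}\big(\overline{\partial\kappa_a\cdot\bar\kappa_a}\big)=0.$$

This completes the induction. □

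Put $K'=\lfloor(K-1)/q\rfloor$. For integers $R,i,j\ge0$, let $\mu(R,i,j)$ be the minimum of
$$\alpha(a)+\alpha(b)+\epsilon-\alpha(R)\tag{6}$$
over $a,b\ge0$ and $\epsilon\in\{0,1\}$ with $a+b+\epsilon=R$, $i+a\le K'$, and $j+b\le K'$. The minimum of the empty set is $\infty$. Note that (6) is the number of carries in the binary addition $a+b+\epsilon$.

**Lemma 4.** *In every $G_p$, the class $X^iY^jZ^R$ on $\widehat A$ has filtration at least $\mu(R,i,j)$, and the class $\Pi^jZ^R$ on $A$ has filtration at least $\mu(R,j,j)$.*

*Proof.* Suppose first that $\mu=\infty$. Then $\max(i,j)>K'$ or $i+j+R\ge2K'+2$. The sum of $K$ copies of $L$ has a nowhere zero section, so $X^{K'+1}=Y^{K'+1}=0$. In all remaining cases the class is the Euler class of a bundle of real rank at least $4K$, and it vanishes for dimension reasons.

We now use induction on $R$. If $R\le1$ and $\mu$ is finite, then $\mu=0$. Otherwise write $R=2^p+R'$ with $p\ge1$ and $0\le R'<2^p$. An addition with sum $R$ has at most $p$ carries, so it suffices to work in $G_p$. Subadditivity of $\alpha$ shows that for $a+b=2^p$,
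$$\mu(R,i,j)\le\big(\alpha(a)+\alpha(b)-1\big)+\mu(R',i+a,j+b).\tag{7}$$

Substituting (5), with $h=2^{p-1}$, gives
$$\Pi^jZ^R=\sum_{a+b=2^p}\operatorname{Tr}\big(\kappa_aX^{j+a}Y^{j+b}Z^{R'}\big)+\kappa\,\Pi^{j+h}Z^{R'}.$$
Each term has the required filtration by (7) and the induction hypothesis. The same argument applies to $X^iY^jZ^R$, using
$$\varphi^*Z^{2^p}=\sum_{a+b=2^p}(\kappa_a+\upsilon\bar\kappa_b)X^aY^b+\kappa X^hY^h.\qquad\square$$

*Proof of Theorem 4.* Put $s=2t-4$ and $R=\lfloor(k-1)/(2q)\rfloor$. If $(a,b,\epsilon)$ occurs in the definition of $\mu(R,0,0)$, then $qa$ and $qb$ lie in $[k/2-K-8t,K-1]$. Hence every integer between $a$ and $b$ has digit sum at least $t+1$.

It follows that $a$ and $b$ have at least $t$ ones in common. This is clear if $a=b$. If $a<b$, delete the digits of $b$ below the highest place at which the two differ. The resulting number lies in $[a,b]$, and all but its last one are shared by $a$ and $b$. Each common one produces a carry, so $\mu(R,0,0)\ge t$.

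By Lemmas 4 and 2(d), the map $Z^R:\mathcal X=A^{-2qR\lambda}\to\mathbb S$ has Adams filtration at least $t$ on the $(s+1)$-skeleton of $\mathcal X$.

Let $P_{-1}^\infty$ be the Thom spectrum of the negative of the tautological bundle over $\mathbb{RP}^\infty$. Since $k\ge2qR+1$, the class $\gamma(k\lambda)$ factors through the map
$$\mathcal X\wedge P_{-1}^\infty\to\mathbb S$$
obtained by smashing $Z^R$ with the Euler class of the tautological bundle. By cellular approximation, it suffices to show that this map is null on
$$\mathcal X'=\bigcup_{j\ge0,\ i+2j\le s+1}\mathcal X^{(i)}\wedge P_{-1}^{2j},$$
which contains the $s$-skeleton. On $\mathcal X'$ the map has Adams filtration at least $t$.

Each $P_{-1}^{2j}$ is built from mod $2$ Moore spectra, and hence so are $\mathcal X'$ and its dual. The mod $2$ cohomology $\Lambda$ of the dual is therefore free over the exterior algebra on $Sq^1$, and it is zero below degree $l=-(s+1)$. For such a module, Adams' vanishing theorem [1, Theorem 2.1] says that $\operatorname{Ext}^{r,j}(\Lambda,\mathbb F_2)$ over the Steenrod algebra is zero when $j<l+3r-2$. This includes $j=r\ge t$. The homotopy groups of the dual are finite $2$-groups, so convergence of the Adams spectral sequence shows that the map is null. □

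## IV. Constructing frames with few sections

A nowhere zero section of $k\lambda$ is an odd map to $\mathbb R^k\setminus\{0\}$. A separating map is more restrictive, since its values must be realized as $\langle Q\sigma_i,\sigma_i\rangle$ for continuously chosen vectors. We now show that Theorem 4 leaves enough room to choose them.

Let $D(E)\subset\mathcal Q(E)$ be given by $|\operatorname{tr}Q|\le1/2$, and let $\partial D(E)$ be given by equality. Then $D(E)$ is the disc bundle of $\lambda$ over $A(E)$. Let $P_Q$ be the projection onto the positive eigenline of $Q$.

Suppose that $E\subset M\times\mathbb C^K$ and that $g_1,\dots,g_m$ span $\mathbb C^K$. Then
$$\sigma_i(\pm Q)=P_Qg_i\qquad(\operatorname{tr}Q\ge1/2)\tag{8}$$
is separating outside the interior of $D(E)$.

Let $\mathcal J\to D(E)$ be the fiber bundle of $m$-tuples in the range of $Q$ which are not all null. Its fiber is the complement of a semialgebraic set of codimension $m$ in $(\mathbb C^2)^m$, and so is $(m-2)$-connected. To obtain a separating map, it suffices to extend the section (8) of $\mathcal J$ from $\partial D(E)$ to $D(E)$.

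**Proposition 1.** *Let $m\ge K\ge3$, $0\le s\le m-3$, and $k=m-s-1$. Suppose that $\gamma(k\lambda)$ vanishes on the $(k+s)$-skeleton of $A(\mathbb C^K)$. If $E\subset M\times\mathbb C^K$ is a rank $n$ bundle over a finite complex with $\dim M+4n-5\le m+s$, then $E$ has a separating map of length $m$.*

*Proof.* Put $D=D(\mathbb C^K)$. The bundle $\mathcal J$ and the section (8) are pulled back from $(D,\partial D)$, and $(D(E),\partial D(E))$ has relative dimension at most $m+s$. It is therefore enough to extend (8) over the relative $(m+s)$-skeleton of $(D,\partial D)$.

Let $\mathcal L=\tau_{\le m+s}\Sigma^\infty S\mathcal J$. Its fibers have homotopy only in degrees $m,\dots,m+s$. By Lemma 1 and (1), we must show that the image $\theta\in H^0(D,\partial D;\mathcal L)$ of $\theta(\mathcal J)$ is zero.

Consider the sphere bundle of $k\lambda$,
$$T=\{\pm(Q,\xi):\pm Q\in D,\ \xi\in S^{k-1}\}.$$
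Choose $a_1,\dots,a_m$ in the open unit ball of $\mathbb R^k$. Put
$$\ell_i=\langle a_i,\xi\rangle+4\operatorname{tr}Q,\qquad\psi(y)=\min(\max(y,0),1),$$
and define on $T$
$$\widetilde\sigma_i=\psi(\ell_i)P_Qg_i+\psi(-\ell_i)P_{-Q}g_i.$$
This is unchanged when $(Q,\xi)$ changes sign, and it agrees with (8) on $\partial T$.

The vector $\widetilde\sigma_i$ can be null only if $\ell_i=0$, $P_Qg_i=0$, or $P_{-Q}g_i=0$. At a fixed point of $T$, these conditions have codimensions $1$, $2$, and $2$ in the parameters $(a_i,g_i)$, independently for each $i$. For generic parameters, every combination of them therefore has at least the expected codimension in $T$. Further, at most $k$ of the $\ell_i$ vanish together, as they depend only on $(\xi,\operatorname{tr}Q)$, which varies in a space of dimension $k$.

Thus the closed semialgebraic set where all $\widetilde\sigma_i$ are null has codimension at least
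$$k+2(m-k)=m+s+1,$$
and it misses $\partial T$. The relative $(m+s)$-skeleton of $(T,\partial T)$ can be deformed off this set. By (1), the pullback of $\theta$ to $(T,\partial T)$ is zero.

It remains to show that this pullback is injective. The Gysin sequence is
$$H^0(D,\partial D;S^{-k\lambda}\wedge\mathcal L)\xrightarrow{\gamma(k\lambda)}H^0(D,\partial D;\mathcal L)\to H^0(T,\partial T;\mathcal L).$$
By the hypothesis and (1), the fiberwise map $S^{-k\lambda}\to\mathbb S\to\tau_{\le s}\mathbb S$ is null over $D\simeq A(\mathbb C^K)$. Hence the composite
$$S^{-k\lambda}\wedge\mathcal L\to\mathcal L\to(\tau_{\le s}\mathbb S)\wedge\mathcal L$$
is null. The second map has a left inverse, given by truncation at degree $m+s$. The first map is therefore null, and so $\theta=0$. □

*Proof of the upper bound in Theorem 1.* The Schubert cells of $BU(n)$ have even dimension. It thus suffices to treat the tautological bundle $E$ over the $2e$-skeleton $M$, which lies in the Grassmannian of $n$-planes in $\mathbb C^{n+e}$. Theorem 3(a) gives
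$$N(n,d)\le4n-4+2e\quad\text{for all }d.\tag{9}$$
This proves the claim when $\beta\le5$.

Suppose that $\beta\ge6$ and $e\ge2\beta$. Put
$$t=\beta-4,\quad s=2t-4,\quad K=n+e,\quad m=4n+2e-2\beta+7,\quad k=m-s-1.$$
Then $m+s=2e+4n-5$ and $k/2-K-8t=n+1-10t$.

We check the hypothesis of Theorem 4. If $n-1\le j\le K-1$, then $\alpha(j)\ge\beta$. Suppose that $j\ge0$ and $n+1-10t\le j<n-1$. Let $g$ be the largest power of $2$ with $g\le e+1$, so that $g>t$. There is an $i\le10$ with $j+ig\in[n-1,n-1+e]$. Hence
$$\alpha(j)\ge\beta-\alpha(i)\ge\beta-3=t+1.$$

Theorem 4 and Proposition 1 now give a separating map of length $m$. Finally,
$$2(m-4n)+7=4e-4\beta+21\ge2e,$$
so Theorem 3(b) gives the required frame. □

## V. Lower bounds and exact values

Our examples are the bundles
$$E=L_1\oplus L_2\oplus\mathbb C^{n-2}\quad\text{over}\quad M=\mathbb{CP}^a\times\mathbb{CP}^{e-a},\tag{10}$$
where $L_1$ and $L_2$ are the two tautological line bundles.

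Let $h_i$ be the complete symmetric polynomial of degree $i$ in $y_1,y_2$, with $h_{-1}=0$. For $i\ge j$,
$$h_ih_j-h_{i+1}h_{j-1}=(y_1y_2)^jh_{i-j}.$$
Hence the products $h_ih_{e-i}$ with $e/2\le i\le e$ form an integral basis of the symmetric polynomials of degree $e$.

**Lemma 5.** *Some coefficient of the polynomial*
$$\Phi(y_1,y_2)=\sum_{i=0}^e\binom{2n-2+e}{n-1+i}h_ih_{e-i}$$
*is not divisible by $2^{\beta+2}$.*

*Proof.* Choose $j\in[n-1,n-1+e]$ divisible by the largest possible power $2^l$. Write $j=P+2^l$, where $2^{l+1}$ divides $P$. Every integer in the interval has the form $P+z$ with $0<z<2^{l+1}$. Thus $\alpha(j)=\beta$.

Apply this description to $j'=2n-2+e-j=P+z$. We get
$$\alpha(j+j')=\alpha(P)+\alpha(2^l+z)\ge\alpha(j').$$
The exponent of $2$ in $\binom{j+j'}j$ is $\alpha(j)+\alpha(j')-\alpha(j+j')$, which is at most $\beta$. One of the coordinates of $\Phi$ in the basis above is this binomial coefficient or twice it. □

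The next argument is an integrality argument in the tradition of Atiyah and Hirzebruch [2], as is the lower bound for a single space in [16].

*Proof of the lower bound in Theorem 1.* Choose $a$ so that the coefficient of $y_1^ay_2^{e-a}$ in $\Phi$ is not divisible by $2^{\beta+2}$, and take the bundle (10). Suppose that $F_1,\dots,F_m$ are continuous self-adjoint operators on $E$ such that the numbers $\langle F_iu,u\rangle$ determine every $u$ up to phase. For a frame, we take $F_i=f_if_i^*$.

On pairs of unit vectors in a common fiber, the map
$$(u,v)\mapsto\big(\operatorname{Im}\langle u,v\rangle,\operatorname{Re}\langle F_1u,v\rangle,\dots,\operatorname{Re}\langle F_mu,v\rangle\big)$$
is nowhere zero. Indeed, if the last $m$ coordinates vanish, then $u+v$ and $u-v$ have the same measurements. This gives $uv^*+vu^*=0$, so $v=\pm iu$.

Let $G=S^1\times\{\pm1\}$ act by $(z,\pm1)(u,v)=(zu,\pm zv)$, and let $\epsilon$ be its complex sign character. With $r=\lceil(m+1)/2\rceil$, we have a nowhere zero equivariant section of $r\epsilon$ over $S(E)\times_MS(E)$. Its Euler class $(1-\epsilon)^r$ therefore vanishes in equivariant complex $K$-theory.

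We have $KU_G^0(M)=KU^0(M)[x^{\pm1},\epsilon]/(\epsilon^2-1)$ and $KU_G^1(M)=0$. The two copies of $E$ have Euler classes $p(x)$ and $p(\epsilon x)$ up to units, where
$$p(x)=(x-L_1)(x-L_2)(x-1)^{n-2}.$$
The two Gysin sequences show that $(1-\epsilon)^r$ lies in the ideal which they generate. Setting $\epsilon=-1$, we obtain $g,g'\in KU^0(M)[x^{\pm1}]$ with
$$\frac{2^r}{p(x)p(-x)}=\frac{g(x)}{p(x)}+\frac{g'(x)}{p(-x)}.\tag{11}$$

We expand (11) in Laurent series at $x=1$ over $KU^0(M)\otimes\mathbb Q$. With $y_j=L_j-1$,
$$KU^0(M)=\mathbb Z[y_1,y_2]/(y_1^{a+1},y_2^{e-a+1}),\qquad\frac1{p(x)}=\sum_{i=0}^eh_i\,(x-1)^{-n-i}.$$
The first term on the right of (11) has integral residue, and the second has no pole. The residue on the left is
$$2^r\sum_{i,j}(-2)^{-(2n-1+i+j)}\binom{2n-2+i+j}{n-1+i}h_ih_j.$$
Its part of degree $e$ is $\pm2^{r-(2n-1+e)}\Phi$. By the choice of $a$, integrality forces $r\ge2n-2+e-\beta$. Hence
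$$m\ge2r-2\ge4n+2e-2\beta-6.\qquad\square$$

*Proof of Theorem 2.* The upper bound is (9). Put $m=4n-5+2e$, and let $M$ be either a base in (10) or the $2e$-skeleton of $BU(n)$. Then $A(E)$ has dimension $m-1$. We first determine when $w^{m-1}$ vanishes.

The space $A(E)$ is the projectivization of the rank $3$ bundle of traceless self-adjoint operators on the tautological plane bundle over $\operatorname{Gr}_2(E)$. Its mod $2$ cohomology is free over that of $\operatorname{Gr}_2(E)$ on $1,w,w^2$, with $w^3=c_1w$. Thus $w^{m-1}=w^2c_1^{2n-4+e}$. Since this is the top degree, $w^{m-1}$ vanishes exactly when the pushforward of $c_1^{2n-4+e}$ to $M$ vanishes.

Let $x,y$ be the hyperplane classes on $\mathbb P(E)\times_M\mathbb P(E)$. The orthogonal pairs form a subspace dual to $x+y$ mod $2$, and $x$ has degree one on its fibers over $\operatorname{Gr}_2(E)$. The pushforward in question is therefore that of $x(x+y)^{2n-3+e}$, which is
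$$\sum_{i=0}^eb_i\,s_is_{e-i},\qquad b_i=\binom{2n-3+e}{n-2+i}.\tag{12}$$
Here $s_i$ is the $i$th Segre class of $E$ mod $2$.

As $b_{e-i}=b_{i+1}$, the total coefficient of $s_is_{e-i}$ is $b_i+b_{i+1}$ when $2i\ne e$, and is $b_i$ when $2i=e$. If $e$ is odd, then $b_{(e+1)/2}$ is a central binomial coefficient and is even. In either case, the total coefficients are all even exactly when $b_0,\dots,b_{e+1}$ are all even.

By Lucas' theorem, $\binom{2^l+r}j$ is odd for $j=r$ and even for $r<j<2^l$. Hence the total coefficients in (12) are all even exactly when $r<n-2$.

Suppose that $r\ge n-2$. For the bundles (10), the Segre classes are the polynomials $h_i$ in the two Chern roots. The products $h_ih_{e-i}$ with $2i\ge e$ are independent mod $2$, so $w^{m-1}\ne0$ for some $a$. A moving Parseval frame of $m$ sections which does phase retrieval would give the nowhere zero odd map $Q\mapsto(\langle Qf_i,f_i\rangle)_{i=1}^m$. On $A(E)$ its coordinates sum to $\operatorname{tr}Q=0$. This would be a nowhere zero section of $(m-1)\lambda$, a contradiction. Shorter frames can be padded with zero sections, so equality holds in (9).

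Now suppose that $r<n-2$ and $e\ge2$, and let $M$ be the $2e$-skeleton of $BU(n)$. Then $w^{m-1}=0$. The top integral cohomology of the $\mathbb{RP}^2$-bundle $A(E)$ is killed by $2$, so it injects into mod $2$ cohomology. The integral Euler class of $(m-1)\lambda$ is therefore zero, and this bundle has a nowhere zero section.

Pull this section back to $D(E)$, and regard it as an odd map $\nu$ into $(1,\dots,1)^\perp\subset\mathbb R^m$. Then
$$Q\mapsto\nu(Q)+(\operatorname{tr}Q)(1,\dots,1)\tag{13}$$
is a nowhere zero section of $m\lambda$ over $D(E)$.

Consider the bundle map $\mathcal J\to m\lambda\setminus0$ given by $(f_i)\mapsto(\langle Qf_i,f_i\rangle)$. Where $\operatorname{tr}Q=1/2$, both (13) and the image of (8) have positive coordinate sum. They are thus homotopic over $\partial D(E)$, and the image of (8) extends over $D(E)$.

The complement of the null cone in the range of $Q$ has two components. By the Künneth and Hurewicz theorems, our bundle map is therefore an isomorphism on $\pi_{m-1}$ of the $(m-2)$-connected fibers. Since $D(E)$ has dimension $m$, the only obstruction to extending (8) vanishes. Hence $E$ has a separating map of length $m$.

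Finally, $2(m-4n)+7=4e-3\ge2e$. Theorem 3(b) gives $N(n,d)\le4n-5+2e$. □
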